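# Optimal Information Engines with Costly Measurements: Trap Shape, Inertia and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We jointly optimize measurement and driving for an information engine that pays a cost $C$ per reading. This extends, in continuous time, Panizon's solution for one overdamped particle in a rigid harmonic trap. First, we let the demon apply to that particle any smooth potential with curvature in $[\kappa_-,\kappa_+]$. Measurement and transport still decouple, and we find the optimal steady-state policy and power in closed form. For $\kappa_->0$ the cost threshold rises from $k_BT/2$ to $(k_BT/2)[1+\ln(\kappa_+/\kappa_-)]$. Second, we prove decoupling for rigid harmonic traps in any stable, finite-dimensional linear thermal system, including inertial and viscoelastic ones. The Lambert $W$ power law, with the relaxation rate replaced by the trace of the drift matrix, bounds every adaptive policy that reads one linear observable at a time. An explicit schedule reaches this bound when all positions are trapped and any linear observable can be read. For an underdamped particle, position readings alone reach it at infinitely many costs. At infinitely many of these, the optimal intervals alternate and uniform sampling is strictly worse.

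**Introduction.** A demon that observes a Brownian particle can turn its thermal motion into work [1,2]. For a prescribed pattern of observations, optimal trap protocols are known in many cases: no feedback [3], one reading [4], periodic readings [5,6] and continuous monitoring [7,8]. When readings cost energy, the pattern itself must also be optimized.

Panizon [9] solved this joint problem for an overdamped particle with friction $\gamma$ in a harmonic trap of fixed stiffness $\kappa$. There, driving and measurement decouple. Set $k_BT=1$ and define

$$L(p)=\tfrac12(1-p+p\ln p),\qquad 0<p\le1. \tag{1}$$

For $0<C<1/2$, let $p(C)=\exp[1+W_{-1}((2C-1)/e)]$ be the solution of $L(p)=C$. For $C\ge1/2$, let $p(C)=0$. In continuous time, the optimal net power of Ref. [9] at transport velocity $v$ is

$$\mathcal P=\frac{\kappa}{\gamma}\,p(C)-\gamma v^2 . \tag{2}$$

That work expects the decoupling to survive inertia, and expects anharmonic potentials and viscoelastic media to break the solution.

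Mottes and Brenner [10] have since treated general energy landscapes, assuming full equilibration between readings. Their closed-form solution again concerns the rigid harmonic trap. They list anharmonic landscapes, several dimensions and stiffness feedback as next steps. Hoek and Roichman [11] optimized the measurement interval of an engine in an active gas under a measurement cost.

Here we keep the finite relaxation time and remove the restrictions of Ref. [9] in two ways. We first allow potentials of arbitrary shape, which takes the problem outside linear-quadratic-Gaussian (LQG) control. We then keep the trap rigid and allow any finite number of coupled linear degrees of freedom. Both extensions contain Eq. (2) as a special case.

Several ingredients come from earlier work. The reduction to harmonic potentials adapts the bound of Dechant and Sakurai [12] on dissipation at given mean and variance. Protocols that join saturated and unsaturated stiffness appear in the open-loop study of Plata *et al.* [13]. The separation of sensing from control in LQG systems goes back to Meier, Peschon and Dressler [14], and eigenvalue interlacing has been used in static sensor selection [15]. Our contribution is the solution of the resulting scheduling problems, with optimality proved against all adaptive policies. The proofs are in Appendices A–F.

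**Model and Policies.** The system starts in equilibrium in a harmonic trap centered at $0$. At time $t_f$ the same trap must be centered at $\lambda_f$. The demon takes exact readings at times $0\le t_1\le\dots\le t_N\le t_f$ and minimizes

$$\mathcal J=\mathbb E[W+CN],\qquad C>0,$$

where $W$ is the work done on the system.

A policy chooses the next reading, and the trap protocol until then, from the earlier readings and independent random numbers. It has no other information. We require that:

- $N$ is bounded by a constant, which may depend on the policy;
- protocols are piecewise continuous, meaning bounded and continuous except at finitely many times;
- the time integral of the squared trap force has finite mean.

We write $\mathcal J^*$ for the infimum of $\mathcal J$. The optimal net power is $\mathcal P(C,v)=\limsup_{t_f\to\infty}(-\mathcal J^*/t_f)$, with $\lambda_f=vt_f$.

**Decoupling for Traps of Arbitrary Shape.** Consider an overdamped particle in one dimension, whose position is read. Between the endpoints, the demon may use any smooth potential with

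$$\kappa_-\le U_t''(x)\le\kappa_+ .$$

We assume that $U_t'(0)$ and each $x$-derivative of order at least two are bounded on each interval between readings. The endpoint stiffness $\kappa>0$ lies in $[\kappa_-,\kappa_+]$. We allow $\kappa_-\le0$, so multiple wells are included.

Choose units with $\gamma=\kappa_+=1$, and put $r=\kappa_-/\kappa_+$. Then $dx=-U_t'(x)\,dt+\sqrt2\,d\xi$, with $\xi$ a Brownian motion. The first law, with the heat evaluated by Itô's formula, gives

$$\mathbb EW=\frac\kappa2\,\mathbb E\,(x(t_f)-\lambda_f)^2-\frac12-\mathbb E\int_0^{t_f}\big(U_t''-U_t'^2\big)\,dt. \tag{3}$$

The demon's belief, the law of $x$ given the record, need not be Gaussian. Let $\mu$ be its mean and $\Sigma=\sigma^2$ its variance, and put $\rho(t)=1/(t_f-t+2/\kappa)$.

**Theorem 1.** *For every $t_f>0$, we have $\mathcal J^*=\rho(0)\lambda_f^2+\inf\mathcal G$, where*

$$\mathcal G=\sum_i\big[C+\rho(t_i)\Sigma(t_i^-)\big]+\frac{\kappa\Sigma(t_f)-1}{2}-\int_0^{t_f}(k-k^2\Sigma)\,dt. \tag{4}$$

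*The infimum is over deterministic times $t_i$ and stiffness protocols $k(t)\in[r,1]$. The variance starts at $1/\kappa$, obeys $\dot\Sigma=2-2k\Sigma$, and is reset to $0$ at each reading. For any such choice, the cost $\rho(0)\lambda_f^2+\mathcal G$ is attained by*

$$U_t(x)=\tfrac12k(t)(x-\mu)^2-\rho(t)(\lambda_f-\mu)(x-\mu). \tag{5}$$

Thus anharmonic shapes never improve on harmonic ones of variable stiffness. The reading times and the stiffness can be fixed in advance, independently of $\lambda_f$. For $k\equiv\kappa$, Eq. (5) is the continuous-time feedback law of Ref. [9].

**Steady-State Power and the Cost Threshold.** At long times, problem (4) has an explicit solution. Define

$$y(P)=\frac{\sqrt{P^2+4P}-P}{2},\qquad F(P)=\frac{3y(P)-1}{2}+\Big(\frac P2-1\Big)\ln y(P)-\ln2 .$$

For $0<P<1$, define a cost $\mathcal C_r(P)$ and a variance $\sigma_*^2$ by the table below. The last row is absent if $r\le0$.

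| Range | $\mathcal C_r(P)$ | $\sigma_*^2$ |
|---|---|---|
| $P\ge1/2$ | $L(P)$ | $1-P$ |
| $r/2\le P\le1/2$ | $F(P)$ | $1/(4P)$ |
| $P\le r/2$ | $F(P)-F(P/r)+L(P/r)$ | $(1-P/r)/r$ |

**Theorem 2.** *The function $\mathcal C_r$ is a decreasing bijection from $(0,1)$ onto $(0,C_{\max})$, where*

$$C_{\max}=\tfrac12\big[1+\ln(\kappa_+/\kappa_-)\big]\ \text{ if }\kappa_->0,\qquad C_{\max}=\infty\ \text{ if }\kappa_-\le0. \tag{6}$$

*Let $P=\mathcal C_r^{-1}(C)$ for $C<C_{\max}$, and $P=0$ otherwise. Then, for $\lambda_f=vt_f$,*

$$\mathcal J^*=-(P-v^2)\,t_f+O(\ln t_f). \tag{7}$$

*For $C<C_{\max}$, this is achieved by reading at $t=0$ and whenever $\sigma$ reaches $\sigma_*$, and using Eq. (5) with*

$$k^*(\sigma)=\min\big\{1,\max\{r,\ \sigma^{-2}-\sqrt P/\sigma\}\big\}. \tag{8}$$

*If $r<1$ and $C<C_{\max}$, the power (2) of a rigid trap of stiffness $\kappa_+$ is optimal if and only if $C\le(1-\ln2)/4$.*

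After each reading the demon holds the trap at maximal stiffness. If readings are expensive, it then softens the trap so that the width of its belief grows at the constant speed $\sqrt P$. If they are more expensive still and $r>0$, it ends the cycle at minimal stiffness.

The profitability envelope is therefore $C_{env}(v)=\mathcal C_r(v^2)$ for $0<v<1$. It agrees with that of Ref. [9] for $v\ge1/\sqrt2$. When $r<1$, it lies strictly above it at lower speeds.

For example, at $C=k_BT/2$ a rigid harmonic trap yields no net power. With $r\le1/6$, the policy (8) yields about $0.086\,\kappa_+k_BT/\gamma$ at $v=0$. For $r\le0$ the threshold disappears, and $P\sim\frac14e^{-2C-1}$ as $C\to\infty$.

**Decoupling in Linear Media.** We return to rigid harmonic traps and enlarge the system, keeping only the convention $k_BT=1$. Choose coordinates $z\in\mathbb R^n$ in which the energy is $\frac12|z-B\lambda|^2$. Here $\lambda$ is the vector of trap centers and $B$ has full column rank. By the fluctuation-dissipation relation, linear dynamics take the form

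$$dz=-A(z-B\lambda)\,dt+(A+A^{\mathsf T})^{1/2}d\xi . \tag{9}$$

We call this a *linear medium* if $A+A^{\mathsf T}\ge0$ and all eigenvalues of $A$ have positive real part. Its static friction is $\Gamma_0=B^{\mathsf T}A^{-1}B$. There are three basic examples.

1. *Overdamped coordinates* $x$, with potential $\frac12(x-\lambda)^{\mathsf T}K(x-\lambda)$ and friction matrix $\Gamma$, both symmetric and positive definite. Here $z=K^{1/2}x$ and $\operatorname{tr}A=\operatorname{tr}(\Gamma^{-1}K)$.
2. *The same system with a positive definite mass matrix* $m$. Here $z=(K^{1/2}x,m^{1/2}\dot x)$ and $\operatorname{tr}A=\operatorname{tr}(m^{-1}\Gamma)$.
3. *A trapped particle in a generalized Maxwell fluid*, modeled by springs $g_j$ to hidden beads with frictions $\gamma_j$. Here $\operatorname{tr}A=(\kappa+\sum_jg_j)/\gamma+\sum_jg_j/\gamma_j$.

We call the first two *fully trapped*. For both, $\Gamma_0=\Gamma$.

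A reading returns $e^{\mathsf T}z$, for a unit vector $e$ chosen from the set that the sensor offers. The belief is Gaussian, with mean $\mu$ and covariance $\Sigma$. The matrix $M=I-\Sigma$ starts at $0$ and follows the Kalman equations

$$\dot M=-AM-MA^{\mathsf T},\qquad M^+=M^-+D,\qquad D=\frac{\Sigma^-ee^{\mathsf T}\Sigma^-}{e^{\mathsf T}\Sigma^-e}. \tag{10}$$

We put $D=0$ if the denominator vanishes. At all times $0\le M\le I$.

Define the deterministic open-loop cost over a time $s$ by

$$V_s(\mu_0)=\inf_{\lambda(\cdot)}\Big\{\tfrac12|\mu(s)|^2+\int_0^s(\mu-B\lambda)^{\mathsf T}A(\mu-B\lambda)\,dt\Big\}, \tag{11}$$

where $\dot\mu=-A(\mu-B\lambda)$ and $\mu(0)=\mu_0$. It has the form $\frac12\mu_0^{\mathsf T}R_s\mu_0$ with $0\le R_s\le I$. Such open-loop problems were solved for inertial and viscoelastic particles in Refs. [16,17].

**Theorem 3.** *In every linear medium, for every set of available observables,*

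$$\mathcal J^*=V_{t_f}(B\lambda_f)+\inf\sum_i\Big[C-\tfrac12\operatorname{tr}\big((I-R_{t_f-t_i})D_i\big)\Big], \tag{12}$$

*where the infimum is over deterministic schedules $(t_i,e_i)$. Moreover, $V_t(Bvt)=t\,v^{\mathsf T}\Gamma_0v+O(1)$ as $t\to\infty$.*

Linear viscoelastic memory with finitely many modes therefore does not couple the measurement policy to the physical state.

**The Lambert $W$ Law in Any Dimension.** What remains in Eq. (12) is a scheduling problem for a matrix Kalman filter. It has a sharp bound that depends on the medium only through $\operatorname{tr}A$.

**Theorem 4.**

*(a) In every linear medium,*

$$\mathcal P(C,v)\le p(C)\operatorname{tr}A-v^{\mathsf T}\Gamma_0v . \tag{13}$$

*(b) Equality holds if the medium is fully trapped and every $e$ can be read. For $C<1/2$, the following schedule, with optimal driving, is within $O(\ln t_f)$ of $\mathcal J^*$. Read $n$ orthonormal directions at $t=0$. Afterwards, whenever the largest eigenvalue of $\Sigma$ equals $1-p(C)$, read along a corresponding eigenvector.*

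*(c) In every linear medium, if some $e$ in the range of $B$ can be read, then $\mathcal P(C,0)>0$ if and only if $C<1/2$.*

Part (b) does not require independent real normal modes. It covers, for instance, inertial networks whose mass, friction and stiffness matrices cannot be diagonalized together. Part (c) applies to position readings of a particle in a Maxwell fluid. The threshold $k_BT/2$ is thus unaffected by inertia and memory, although by Theorem 2 it moves as soon as the stiffness can vary.

**Alternating Schedules for an Underdamped Particle.** Many sensors read only the position. Consider one particle of mass $m$, and put

$$\eta=\gamma/m,\qquad \Omega=\sqrt{\kappa/m-\eta^2/4}>0,\qquad \beta=\eta/(2\Omega).$$

The bound (13) is now $\eta\,p(C)-\gamma v^2$.

**Theorem 5.** *For all positive integers $j,l$, there are $s_1,s_2>0$ with*

$$\Omega s_1=j\pi-\arctan\frac{\tanh(\eta s_2/2)}{\beta},\qquad \Omega s_2=l\pi-\arctan\frac{\tanh(\eta s_1/2)}{\beta}. \tag{14}$$

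*(a) At the cost $C=L(e^{-\eta(s_1+s_2)})$, position readings separated alternately by $s_1$ and $s_2$ reach the bound (13).*

*(b) At that cost, if $j+l$ is odd, the supremum of the power over equally spaced position readings is strictly smaller.*

*(c) At every cost, position readings give $\mathcal P\ge(1-\pi\eta/\Omega)\,\eta\,p(C)-\gamma v^2$.*

In the steady state, the intervals (14) place each reading at a moment when the errors in position and velocity are uncorrelated. The position is then the eigenvector that Theorem 4(b) would select. The single optimal interval found in Ref. [9] therefore does not carry over to inertial particles.

**The Variable-Precision Sensor.** The trace law also holds for the second sensor of Ref. [9]. In the coordinates $z$, let a linear Gaussian reading reduce $\Sigma^-$ to any $0<\Sigma^+\le\Sigma^-$, at the cost $c\operatorname{tr}[(\Sigma^+)^{-1}-(\Sigma^-)^{-1}]$ with $c>0$.

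**Theorem 6.** *With this sensor, the net power in every linear medium is at most*

$$\operatorname{tr}A\,\max_{0<s\le1}(1-s)\big(1-2c/s^2\big)-v^{\mathsf T}\Gamma_0v .$$

*In a fully trapped medium, this is the optimal net power.*

**Conclusion.** We have found the optimal net power under costly measurements in two settings. The first is an overdamped particle in any smooth potential with curvature in a given range. The second is a fully trapped linear system of any finite dimension, with a free choice of observable.

Some cases are bounded here but not solved. They include a trap of one fixed anharmonic shape, the exact power in a viscoelastic medium, and position-only readings of an inertial particle at general cost. At finite $t_f$, Theorems 1 and 3 are exact reductions to deterministic problems, while the explicit policies of Theorems 2 and 4 are optimal up to $O(\ln t_f)$. With inertia, optimal driving is approached through large, brief trap displacements. As in Ref. [9], the measurement cost is a device parameter.

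## A. Reduction to Harmonic Potentials

### The heat between two readings

Condition on the record up to a reading. Until the next one, the potential is deterministic. The initial law is a point mass, or a Gaussian on the first interval. Write $\langle\cdot\rangle$ for the conditional average. With $x'$ an independent copy of $x$, define

$$k=\frac{\langle(x-\mu)U'\rangle}{\Sigma}=\frac{\langle(x-x')(U'(x)-U'(x'))\rangle}{\langle(x-x')^2\rangle}.$$

The curvature constraint gives $k\in[r,1]$. Itô's formula gives $\dot\mu=-\langle U'\rangle$ and $\dot\Sigma=2-2k\Sigma$. Hence

$$\dot\sigma=1/\sigma-k\sigma,\qquad k-k^2\Sigma=\dot\sigma/\sigma-\dot\sigma^2. \tag{A1}$$

We claim that, over the interval,

$$\int\langle U''-U'^2\rangle\,dt\le\int(k-k^2\Sigma-\dot\mu^2)\,dt. \tag{A2}$$

For a quadratic potential the two integrands are equal.

Suppose first that the initial density $f_0$ is Gaussian, and measure time from the start of the interval. The Feynman–Kac formula gives

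$$f_t(x)=\mathbb E\Big[f_0(Y_t)\exp\int_0^tU''_{t-s}(Y_s)\,ds\Big],\qquad dY_s=U'_{t-s}(Y_s)\,ds+\sqrt2\,d\xi_s,\quad Y_0=x.$$

All $x$-derivatives of $Y$ are bounded, and $\partial_xY$ is bounded away from zero. So $f_t$ and its derivatives decrease rapidly in $x$. Jensen's inequality gives $\ln f_t\ge-\text{const}\,(1+x^2)$. These bounds justify differentiating the entropy $S=-\int f\ln f$ and integrating by parts.

Let $u=-U'-\partial_x\ln f$, so that $\partial_tf=-\partial_x(uf)$. Then

$$\langle U''-U'^2\rangle=\dot S-\langle u^2\rangle,\qquad \langle u\rangle=\dot\mu,\qquad \langle(x-\mu)u\rangle=\sigma\dot\sigma .$$

By Cauchy–Schwarz, $\langle u^2\rangle\ge\dot\mu^2+\dot\sigma^2$. Since $f_0$ is Gaussian and Gaussians maximize entropy at fixed variance, $S_t-S_0\le\ln(\sigma_t/\sigma_0)$. Together with Eq. (A1), these two bounds give Eq. (A2).

For a point mass at $x_0$, start from $\mathcal N(x_0,\epsilon)$ with the same noise and let $\epsilon\to0$. The drift is Lipschitz, so the processes converge in mean square, uniformly in time. Both integrands in Eq. (A2) stay bounded and converge for $t>0$. The inequality therefore passes to the limit.

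### Proof of Theorem 1

We have $\dot\rho=\rho^2$ and $\rho(t_f)=\kappa/2$. Between readings,

$$\frac{d}{dt}\big[\rho(\mu-\lambda_f)^2\big]+\dot\mu^2=\big[\dot\mu-\rho(\lambda_f-\mu)\big]^2 .$$

Given the earlier record, the jump of $\mu$ at $t_i$ has mean zero and variance $\Sigma(t_i^-)$. It therefore raises $\rho(\mu-\lambda_f)^2$ by $\rho(t_i)\Sigma(t_i^-)$ on average. Inserting these facts and Eq. (A2) into Eq. (3) gives

$$\mathcal J\ge\rho(0)\lambda_f^2+\mathbb E\,\mathcal G+\mathbb E\int_0^{t_f}\big[\dot\mu-\rho(\lambda_f-\mu)\big]^2dt .$$

Each realization of $(t_i,k)$ is admissible in the deterministic problem, so $\mathbb E\,\mathcal G\ge\inf\mathcal G$. For the potential (5), Eq. (A2) is an equality and the last integral vanishes. ∎

## B. The Optimal Cycle and the Cost Threshold

### A bound on the heat rate

Fix $0<P<1$. By Eq. (A1), the allowed speeds $w=\dot\sigma$ form the interval $I_\sigma=[1/\sigma-\sigma,\ 1/\sigma-r\sigma]$. Define

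$$\phi(\sigma)=\max\Big\{0,\ \sup_{w\in I_\sigma,\ w>0}\Big(\frac1\sigma-w-\frac Pw\Big)\Big\},\qquad h(\sigma)=\int_\sigma^\infty\phi .$$

Then $\phi(\sigma)>0$ exactly when $\max_{r\le k\le1}(k-k^2\sigma^2)>P$. This maximum is attained at the point of $[r,1]$ closest to $1/(2\sigma^2)$. It decreases strictly in $\sigma$ and equals $P$ at the tabulated value $\sigma_*$. So $\phi>0$ exactly on $(0,\sigma_*)$.

On that interval, the maximizing $w$ is the point of $I_\sigma$ closest to $\sqrt P$, which corresponds to Eq. (8). This speed is bounded away from zero, so the cycle has finite length.

For every $w\in I_\sigma$,

$$w/\sigma-w^2-\phi(\sigma)w\le P .$$

For $w>0$ this follows from the definition of $\phi$. For $w\le0$ it follows from $\phi\le1/\sigma$. Thus, between readings,

$$k-k^2\Sigma+\frac{d}{dt}h(\sigma)\le P, \tag{B1}$$

with equality under Eq. (8) while $\sigma<\sigma_*$.

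### Evaluation of $h(0)$

Where $k^*$ equals a constant $k\in\{1,r\}$, a primitive of $\phi$ is

$$\tfrac12k\sigma^2+\frac P{2k}\ln(1-k\sigma^2).$$

Where $w=\sqrt P$, a primitive is $\ln\sigma-2\sqrt P\sigma$. The stiffness leaves the value $1$ at $\sigma_1$ and, if $r>0$, reaches $r$ at $\sigma_2$. With $P'=P/r$, these points satisfy

$$\sqrt P\sigma_1=1-\sigma_1^2=y(P)=:y_1,\qquad \sqrt P\sigma_2=1-r\sigma_2^2=y(P')=:y_2 .$$

The function $y$ is increasing, $y(1/2)=1/2$, and $y(P)>P$ exactly when $P<1/2$. This gives three cases.

If $P\ge1/2$, then $\sigma_*\le\sigma_1$ and $h(0)=L(P)$.

If $r/2\le P\le1/2$, the cycle ends during the phase $w=\sqrt P$, at stiffness $2P$. Then

$$h(0)=\frac{1-y_1}2+\frac P2\ln y_1-\ln(2y_1)-1+2y_1=F(P).$$

If $P\le r/2$, then $\sigma_2\le\sigma_*$, and

$$h(0)=\frac{1-y_1}2+\frac P2\ln y_1+\ln\frac{y_2}{y_1}-2(y_2-y_1)+\frac{y_2-P'}2+\frac{P'}2\ln\frac{P'}{y_2}.$$

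This equals $F(P)-F(P')+L(P')$.

In all cases $h(0)=\mathcal C_r(P)$. This function is continuous and tends to $0$ as $P\to1$. It is strictly decreasing, because $\phi$ decreases strictly with $P$ wherever it is positive. As $P\to0$, we have $F(P)=-\frac12\ln(4P)-\frac12+o(1)$, which gives Eq. (6).

### Proof of Theorem 2

Suppose $C\ge\mathcal C_r(P)$. Then $0\le h\le C$, so a reading raises $h$ by at most $C$. Integrating Eq. (B1) gives

$$\int_0^{t_f}(k-k^2\Sigma)\,dt\le Pt_f+(N+1)C,\qquad\text{so}\qquad \mathcal G\ge-Pt_f-C-\tfrac12 .$$

If $C\ge C_{\max}$, let $P\to0$ in this bound. The choice $k\equiv\kappa$ with no readings has $\mathcal G=0$, so $\inf\mathcal G=O(1)$.

If $C=\mathcal C_r(P)$, use the stated policy. Equality in Eq. (B1) shows that each complete cycle, of length $s$, has $\int(k-k^2\Sigma)\,dt=Ps+C$. The first reading, the last incomplete cycle and the terminal term contribute $O(1)$. The sum $\sum_i\rho(t_i)\sigma_*^2$ is $O(\ln t_f)$. Hence $\mathcal G=-Pt_f+O(\ln t_f)$. Since $\rho(0)\lambda_f^2=v^2t_f+O(1)$, Eq. (7) follows.

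Finally, $\mathcal C_r=L$ on $[1/2,1)$, and $L(1/2)=(1-\ln2)/4$. Let $P<1/2$ and $r<1$. Then $\phi$ is at least its value for $r=1$. It is strictly larger on the nonempty interval $(\sigma_1,\sqrt{1-P})$, where $k=1$ is not the maximizer. So $\mathcal C_r(P)>\mathcal C_1(P)=L(P)$, which proves the last assertion. ∎

## C. Decoupling in Linear Media

### Proof of Theorem 3

The functional in Eq. (11) is a nonnegative quadratic form in $(\mu_0,\lambda)$. Its infimum over $\lambda$ is therefore a nonnegative quadratic form in $\mu_0$. The choice $\lambda=0$ costs $\frac12|\mu_0|^2$, so $R_s\le I$.

Given the record, all past choices are fixed. By induction, the belief is Gaussian and obeys Eq. (10), even under adaptive policies. At $t_i$, the jump of $\mu$ is conditionally centered Gaussian with covariance $D_i$.

By Itô's formula, the mean rate of heat absorption given the record is

$$\operatorname{tr}(AM)-(\mu-B\lambda)^{\mathsf T}A(\mu-B\lambda).$$

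Taking the trace of Eq. (10) gives

$$\tfrac12\sum_i\operatorname{tr}D_i=\int_0^{t_f}\operatorname{tr}(AM)\,dt+\tfrac12\operatorname{tr}M(t_f). \tag{C1}$$

The first law then reads

$$\mathbb EW=\mathbb E\Big[\tfrac12|\mu(t_f)-B\lambda_f|^2+\int_0^{t_f}(\mu-B\lambda)^{\mathsf T}A(\mu-B\lambda)\,dt\Big]-\tfrac12\mathbb E\sum_i\operatorname{tr}D_i. \tag{C2}$$

Follow the quantity $V_{t_f-t}(\mu-B\lambda_f)$. Between readings it decreases by at most the running cost, because protocols can be concatenated. At $t_i$ it increases on average by $\frac12\operatorname{tr}(R_{t_f-t_i}D_i)$. The first expectation in Eq. (C2) is therefore at least

$$V_{t_f}(B\lambda_f)+\tfrac12\mathbb E\sum_i\operatorname{tr}(R_{t_f-t_i}D_i). \tag{C3}$$

Each realized schedule is an admissible deterministic schedule. This proves the lower bound in Eq. (12).

Conversely, fix a deterministic schedule. The jumps of $\mu$ are $\zeta_iw_i$, where $w_iw_i^{\mathsf T}=D_i$ and the $\zeta_i$ are independent standard normal variables. Take a nearly optimal open-loop protocol to $\lambda_f$. From each $t_i$ onward, add $\zeta_i$ times a nearly optimal protocol for $V_{t_f-t_i}(w_i)$. The dynamics are linear and all cross terms have mean zero, so this policy comes arbitrarily close to (C3).

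For the drag term, let $\mu(0)=0$ and write $\mu(t)=Bvt+\delta$. Let $Q\ge0$ be the symmetric part of $A^{-1}$. The time integral of $\mu-B\lambda$ equals $-A^{-1}\mu(t)$. By Jensen's inequality, the open-loop cost is at least

$$\mu(t)^{\mathsf T}Q\mu(t)/t+\tfrac12|\delta|^2\ \ge\ t\,v^{\mathsf T}\Gamma_0v-2|QBv|^2 .$$

If the trap moves at constant velocity $v$, then $\mu-B\lambda$ tends exponentially to $-A^{-1}Bv$. This matches the bound up to $O(1)$. ∎

### Fully trapped media

Along a mean path $x(t)$, the running cost is $\dot x^{\mathsf T}\Gamma\dot x$. Any smooth path with the given initial data is produced by $\lambda=x+K^{-1}(m\ddot x+\Gamma\dot x)$, with $m=0$ in the overdamped case.

At fixed endpoints, a straight path at constant speed minimizes the running cost. With inertia, the initial velocity can be matched, and the final velocity set to zero, in short boundary layers of vanishing cost [16]. Minimizing over the final position gives

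$$V_s=x^{\mathsf T}(s\Gamma^{-1}+2K^{-1})^{-1}x\quad(s>0),\qquad\text{so}\qquad\|R_s\|\le\frac{\text{const}}{1+s}, \tag{C4}$$

where $x$ is the initial mean position. If the number of readings per unit time is bounded, the terms containing $R$ in the sum (12) therefore add up to $O(\ln t_f)$.

## D. The Trace Bound and the Eigenvalue Rule

We prove Theorem 4. Since $\Sigma\le I$, we have $\operatorname{tr}D\le1$. For $C\ge1/2$, every summand in Eq. (12) is therefore nonnegative and it is optimal not to read. All claims then follow from Theorem 3. Now let $C<1/2$ and $p=p(C)$.

### (a) The bound

Define

$$\psi(\nu)=\begin{cases}0,&\nu\le p,\\ \frac12\big[\nu-p-p\ln(\nu/p)\big],&\nu\ge p,\end{cases}\qquad \Phi=\operatorname{tr}\psi(M).$$

The function $\psi$ is continuously differentiable and nondecreasing. It satisfies $\psi(1)=L(p)=C$ and $2\nu\psi'(\nu)=(\nu-p)_+$, where $(\cdot)_+$ is the positive part.

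Between readings, Eq. (10) gives $\dot\Phi=-\operatorname{tr}[A(M-pI)_+]$. Hence

$$\operatorname{tr}(AM)+\dot\Phi=p\operatorname{tr}A-\operatorname{tr}[A(pI-M)_+]. \tag{D1}$$

The last trace is nonnegative, because $A+A^{\mathsf T}\ge0$.

A reading adds to $M$ a positive semidefinite matrix of rank at most one. The increasingly ordered eigenvalues therefore interlace [18]: $\nu_j^-\le\nu_j^+\le\nu_{j+1}^-$ for $j<n$. Also $\nu_n^+\le1$. The jump $\Delta\Phi$ thus satisfies

$$C-\Delta\Phi=\psi(\nu_1^-)+\sum_{j<n}\big[\psi(\nu_{j+1}^-)-\psi(\nu_j^+)\big]+\big[\psi(1)-\psi(\nu_n^+)\big]\ge0. \tag{D2}$$

Combine Eqs. (C1) and (D1), using $\Phi(0)=0$, $\Phi\ge0$ and $\operatorname{tr}M\le n$. This gives

$$\sum_i\big(\tfrac12\operatorname{tr}D_i-C\big)\le p\,t_f\operatorname{tr}A+\frac n2-\mathcal L, \tag{D3}$$

where the *loss* of the schedule is

$$\mathcal L=\int\operatorname{tr}[A(pI-M)_+]\,dt+\sum_i(C-\Delta\Phi_i)\ge0 .$$

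Since $R_s\ge0$, Theorem 3 now gives Eq. (13).

### (b) Attainment

The initial readings give $M=I$. Afterwards the rule keeps $pI\le M\le I$. Each later reading has $D=(1-p)ee^{\mathsf T}$ and moves one eigenvalue of $M$ from $p$ to $1$.

Thus $\ln\det M$ stays in $[n\ln p,0]$ and rises by $|\ln p|$ at each such reading. Between readings it falls at the constant rate $2\operatorname{tr}A$. The number of these readings in any time window of length $s$ is therefore within $n$ of $2s\operatorname{tr}A/|\ln p|$. In particular, the reading times do not accumulate.

Each of these readings has $\frac12\operatorname{tr}D-C=\frac12p|\ln p|$. The left side of Eq. (D3) is therefore $p\,t_f\operatorname{tr}A+O(1)$. Equations (12) and (C4) complete the proof.

### (c) The threshold

Read a fixed $e$ in the range of $B$, with period $s$. Before each reading, $\|M\|\le\|\exp(-As)\|^2$. So $D_i\to ee^{\mathsf T}$ as $s\to\infty$, uniformly in $i$.

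The drag estimate in Theorem 3 gives $e^{\mathsf T}R_te=O(1/t)$. For large fixed $s$, the summands in Eq. (12) are therefore below a negative constant, except for a bounded number near the deadline. Hence $\mathcal P(C,0)>0$. ∎

## E. Position Readings of an Underdamped Particle

We prove Theorem 5. With $\omega=\sqrt{\kappa/m}$,

$$A=\begin{pmatrix}0&-\omega\\ \omega&\eta\end{pmatrix},\qquad \exp(-At)=\begin{pmatrix}a&b\\-b&d\end{pmatrix},$$

where

$$a=e^{-\eta t/2}(\cos\Omega t+\beta\sin\Omega t),\quad d=e^{-\eta t/2}(\cos\Omega t-\beta\sin\Omega t),\quad b=\frac\omega\Omega e^{-\eta t/2}\sin\Omega t .$$

We have $ad+b^2=e^{-\eta t}$. Also $\|\exp(-At)\|<1$ for $t>0$, since every nonzero free motion loses energy over any time interval.

Just after a position reading, $M=\operatorname{diag}(1,\theta)$ with $0\le\theta\le1$. A time $t$ later,

$$M=\begin{pmatrix}a^2+\theta b^2&b(\theta d-a)\\ b(\theta d-a)&b^2+\theta d^2\end{pmatrix}. \tag{E1}$$

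A reading at that time produces $\theta'=M_{22}+M_{12}^2/(1-M_{11})$. In the special case $a=\theta d$, Eq. (E1) becomes

$$M=\operatorname{diag}(\theta e^{-\eta t},\,e^{-\eta t}). \tag{E2}$$

### (a) The alternating schedule

Equation (14) defines a continuous map of the rectangle $\Omega s_1\in[(j-\frac12)\pi,j\pi]$, $\Omega s_2\in[(l-\frac12)\pi,l\pi]$ into its interior. Brouwer's theorem gives a solution, and it satisfies

$$(j+l-1)\pi<\Omega(s_1+s_2)<(j+l)\pi. \tag{E3}$$

Since $\beta\tan\Omega s_1=-\tanh(\eta s_2/2)$, we have $a(s_1)=e^{-\eta s_2}d(s_1)$. The same holds with the indices exchanged.

Put $\chi'=\eta(s_1+s_2)$. By Eq. (E2), there is a periodic orbit $\theta^\circ$ that alternates between $e^{-\eta s_2}$ and $e^{-\eta s_1}$. On this orbit every reading has $\operatorname{tr}D=1-e^{-\chi'}$.

The actual schedule starts with a reading at $t=0$, which gives $\theta=0$. In general $\theta'\ge b^2+\theta d^2$, with equality on the orbit. The shortfall $(\theta^\circ-\theta)_+$ is therefore multiplied by at most $d^2<1$ at each step. Since $\operatorname{tr}(AM)=\eta(b^2+\theta d^2)$, Eq. (C1) shows that the transient loses only $O(1)$.

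Write the cost as $C=L(e^{-\chi})$ and put $u=\chi-\chi'$. By Eqs. (12) and (C4), the net power before drag is at least

$$\eta\,\frac{1-e^{-\chi'}-2C}{\chi'}=\eta\,p(C)\Big[1-\frac{e^u-1-u}{\chi'}\Big]. \tag{E4}$$

Taking $u=0$ proves (a).

### (b) Uniform sampling

Let $p=e^{-\eta(s_1+s_2)}$. Consider one cycle, consisting of a wait of length $s$ and a reading, and suppose that its loss is zero.

We first show that $M\ge pI$ throughout the cycle. The symmetric part of $A$ is $\operatorname{diag}(0,\eta)$, so $(pI-M)_+$ annihilates the velocity axis at all times. If $(pI-M)_+$ were nonzero at some time, $M$ would be diagonal on a time interval. By Eq. (E1) and analyticity, $a\equiv\theta d$ would follow. This is impossible, since $\beta>0$.

The function $\psi$ is strictly increasing on $[p,1]$, so Eq. (D2) forces $\nu_1^-=p$ and $\theta'=\nu_2^-$. Hence $\operatorname{tr}D=1-p$, which is the largest eigenvalue of $\Sigma^-$. But $\operatorname{tr}D=e^{\mathsf T}(\Sigma^-)^2e/e^{\mathsf T}\Sigma^-e$ and $\Sigma^->0$. So the position axis $e$ is an eigenvector for that eigenvalue. Therefore $M^-=\operatorname{diag}(p,\theta')$.

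Now suppose that two consecutive cycles $\theta\to\theta'\to\theta''$, each of length $s$, have zero loss.

- If $b(s)=0$, then $p=e^{-\eta s}$ and $\theta''=\theta p^2<p$. This contradicts $M\ge pI$.
- If $b(s)\ne0$, then $a=\theta d=\theta'd$. Applying Eq. (E2) twice gives $p=e^{-2\eta s}$, so $2s=s_1+s_2$. For odd $j+l$, Eq. (E3) then gives $\tan\Omega s>0$, and thus $|a|>|d|$. This contradicts $a=\theta d$.

The loss over two cycles is therefore positive. It is continuous in $(\theta,s)$, so it has a positive lower bound when $s$ lies in a compact subset of $(0,\infty)$. By Eq. (D3), the power before drag stays a fixed amount below $\eta p$ on each such set.

That power is also at most $\eta-C/s$, by Eq. (C1), and at most $1/(2s)$. These two bounds exclude $s\to0$ and $s\to\infty$, which proves (b).

### (c) General costs

Put $\delta=\pi\eta/\Omega$. We may assume $\delta\le1$ and $C<1/2$, since otherwise a policy without readings suffices. By Eq. (E3), each interval $(i\delta,(i+1)\delta)$ with $i\ge1$ contains an available value of $\chi'$.

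If $\chi\ge\delta$, choose $\chi'\ge\delta$ with $|u|\le\delta$, and use $e^u-1-u\le u^2$. If $\chi<\delta$, choose $\chi'\in(\delta,2\delta)$. Then $-\chi'<u<0$, so $e^u-1-u\le\chi'^2/2$. In both cases the bracket in Eq. (E4) is at least $1-\delta$. ∎

## F. Variable Precision in Linear Media

We prove Theorem 6. The proof of Theorem 3 applies with $D_i=\Sigma_i^--\Sigma_i^+$ and with the cost $C_i$ of each reading in place of $C$. In its converse part, split each jump of $\mu$ into independent rank-one components.

Between readings, $\frac d{dt}\operatorname{tr}\Sigma^{-1}=-2\operatorname{tr}(AM\Sigma^{-2})$. Since $\operatorname{tr}\Sigma(t_f)^{-1}\ge n=\operatorname{tr}\Sigma(0)^{-1}$, we have

$$\sum_iC_i\ge2c\int_0^{t_f}\operatorname{tr}(AM\Sigma^{-2})\,dt .$$

Let $q$ be the maximum in Theorem 6. Equation (C1) and $A+A^{\mathsf T}\ge0$ give

$$\sum_i\big(\tfrac12\operatorname{tr}D_i-C_i\big)\le\frac n2+\int_0^{t_f}\operatorname{tr}\big[A(I-\Sigma)(I-2c\Sigma^{-2})\big]dt\le\frac n2+q\,t_f\operatorname{tr}A .$$

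This proves the bound.

For attainment, let $s$ be a maximizer, and reset $\Sigma$ to $sI$ at intervals $\Delta t$. This is allowed, because

$$\Sigma^-=I-(1-s)\exp(-A\Delta t)\exp(-A^{\mathsf T}\Delta t)\ge sI .$$

Each reading after the first has $\operatorname{tr}D=2(1-s)\Delta t\operatorname{tr}A+O(\Delta t^2)$ and costs $c\operatorname{tr}D/s^2+O(\Delta t^2)$. By Eq. (C4), the net power before drag is $q\operatorname{tr}A+O(\Delta t)$. Letting $\Delta t\to0$ completes the proof. ∎
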